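# Recovering All Reducts up to a Small Deletion: Exact Distribution-Free Exponents and an Exponential Separation from the Core

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Exact worst-case exponents for recovering the reduct family and the core outside one set of small mass, under deterministic labels
- One product formula for nominal, ordinal, incomplete and discrete numerical attributes of bounded range
- In the worst case the family needs exponentially more observations than the core
- For binary tables with distinct, equally likely rows, the base of the family's exponent is $3/2^{2/3}$

## Abstract

No sample size guarantees exact recovery of the reducts of a population when configurations may be arbitrarily rare. We study a guarantee that remains attainable: every population reduct contains a reported reduct, and all reported reducts are sufficient once a single set of mass at most $\varepsilon$ is deleted. We assume deterministic labels and no knowledge of the support or the masses. For $p$ nominal attributes with $q$ values each, and for fixed $q$, $\varepsilon\le1/16$ and failure probability $\delta\le1/4$, the minimax sample size is $\max\{2,\gamma(q)\}^p$ up to a factor $\exp(O(\sqrt p))$, where
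$$\gamma(q)^2=\min_{s>0}\,(1+s)(q-2+s+1/s).$$
The corresponding guarantee for the core costs $q^{p/2}$ up to a polynomial factor. For ternary attributes the two bases are $2.285$ and $1.732$. The formula extends, as a product over attributes of bounded range, to ordinal, incomplete and discrete numerical attributes. The plug-in estimators attain both exponents. For binary nominal attributes and populations that are uniform on their support, the base for the family falls from $2$ to $3/2^{2/3}\approx1.890$. The upper bounds rest on removal inequalities for witness graphs, proved by rank arguments. The lower bounds hold for every estimator and use progression-free sets.

## 1. Introduction

A rough-set analysis of a decision table usually ends with its reducts, the minimal attribute sets that determine the decision, and with their intersection, the core [2, 3]. When the table is a sample, the analyst needs to know how large it must be before this output describes the population.

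Tran [1] posed this question for exact recovery. That work gives minimax rates when the admissible configurations, their labels and lower bounds on their probabilities are specified in advance. It also shows that a single rare configuration can make the family arbitrarily harder to recover than the core. Unknown floors, certification from a sample, and models beyond Pawlak's are left open.

Without floors, some exceptional mass must be tolerated. We ask that the output be correct for all but an $\varepsilon$ fraction of the population. The exceptional set must be the same for all reported reducts. A family can have exponentially many members, and if each may fail on its own one per cent of the population, there need be no large subpopulation that the family describes. In database terms, we bound the cost of a subset repair [9] for all discovered dependencies together.

Earlier sampling guarantees bound the error of each attribute set separately. Kivinen and Mannila [8] study two errors of a functional dependency: the fraction of violating pairs, and the fraction of rows that must be deleted. Beretta, Harms and Koch [10] show, for binary labels, that $O((\sqrt{m\log(1/\delta)}+\log(1/\delta))/\varepsilon)$ observations refute a set with $m$ value combinations and error $\varepsilon$. They derive tight bounds for feature selection from this. Dynamic reducts [7] measure stability within a given table. For our question and $q$-valued attributes, adding the errors of the individual sets gives an upper bound of about $(1+\sqrt q)^p/\varepsilon$, and waiting until most of the mass has been seen gives $q^p/\varepsilon$. For $q\ge3$, both bounds turn out to be exponentially too large.

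Our methods come from additive combinatorics. The rank arguments adapt those of Croot, Lev and Pach [11] and Ellenberg and Gijswijt [12], and choose matrix entries freely as in Haemers' bound [20]. The main lower bound adapts the hashing of Coppersmith and Winograd [14], in the form used for tri-coloured sum-free sets by Fu and Kleinberg [15] and by Kleinberg, Sawin and Speyer [16]. The closest combinatorial result is the tight arithmetic triangle removal lemma of Fox and Lovász [17]. Our setting has arbitrary masses and no group structure, and a pair is classified only by the attributes on which it differs. The constants change accordingly: for $q=3$ we obtain $2.285$, whereas tri-coloured sum-free sets give $2.755$ [13, 16]. We make three contributions, all under deterministic labels.

1) We determine the distribution-free sample complexity of the family up to a factor $\exp(O(\sqrt p))\log(1/\delta)$, and that of the core up to a factor $O(p\log(1/\delta))$ (Theorem 13). The result assumes attributes of bounded range, large $p$, $\varepsilon\le1/16$ and $\delta\le1/4$. It covers Pawlak's model, the tolerance model for missing values [4], the dominance model [5], the maximum-distance neighbourhood model [6] on a grid, and their mixtures. The two complexities differ by a factor exponential in $p$.

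2) We prove a removal inequality. If each of any number of attribute sets is violated by a random pair with probability at most $\kappa$, then one deletion of mass at most $6\gamma(q)^p\sqrt\kappa$ repairs them all (Theorem 5). The base is optimal for $q\ge3$. The same argument shows that the empirical family is exactly the reduct family of a subpopulation, and bounds the expected deleted mass explicitly (Theorem 7).

3) For fixed $\varepsilon$ and $\delta$ in the same range, we determine the exponent for nominal tables with distinct, equally likely rows (Theorem 16). In the binary case the base is $3/2^{2/3}$. The same exponents govern the joint validity of all functional dependencies found in a sample of a relation (Corollary 17).

Section 2 fixes the rough-set notions and the tools, and Section 3 defines the recovery problem. Section 4 proves the upper bounds. Section 5 proves the lower bounds and the main theorem. Section 6 treats uniform populations. Section 7 discusses scope, and Section 8 concludes.

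## 2. Preliminaries

### 2.1 Attributes and comparison relations

Let $C$ be a set of $p$ attributes, and write $[j]=\{1,\dots,j\}$. Attribute $a$ has a finite value set $V_a$ with a reflexive relation $\preceq_a$. We read $u\preceq_a v$ as saying that the value $u$ cannot justify a higher decision than $v$. In Pawlak's model the relation is equality.

**Definition 1 (index).** A reflexive relation $\preceq$ on $V$ has *index* $j\ge2$ if

1. some real $V\times V$ matrix $M$ of rank at most $j$ satisfies $M(u,v)\ne0\iff u\preceq v$, and
2. there are values $u_1,\dots,u_j,v_1,\dots,v_j$ with $u_i\preceq v_i$ for all $i$, and $u_i\not\preceq v_{i'}$ whenever $i>i'$.

**Lemma 1 (standard attributes).** *Each of the following has index $j$:*

- *(nominal) equality on $[j]$;*
- *(ordinal) the order $\le$ on $[j]$;*
- *(incomplete) equality on $[j]$, with an extra value $*$ related to every value in both directions;*
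- *(numerical) the relation $|u-v|\le r$ on $[j+r]$, for an integer $r\ge0$.*

*Proof.* In the first three cases take $u_i=v_i=i$. For $M$, take the indicator matrix of the relation in the first two cases. In the third, let $M(u,v)$ count the elements of $[j]$ related to both $u$ and $v$. In the fourth, take $u_i=i+r$ and $v_i=i$, and let $M(u,v)$ count the windows $\{i,\dots,i+r\}$, $i\in[j]$, that contain both values. The last two matrices are sums of $j$ matrices of rank one. ∎

**Assumption 1 (bounded indices).** Every attribute $a$ has an index $q_a\in\{2,\dots,q\}$.

We write $M_a$, $u_{a,i}$ and $v_{a,i}$ for the objects of Definition 1. Constants in $O(\cdot)$ may depend on $q$.

### 2.2 Reducts, core and witness graphs

A *population* is a probability law $P$ with support $S\subseteq\prod_aV_a$, together with a labelling $f$ of $S$ by integers. The elements of $S$ are *atoms*. An ordered pair $(x,y)$ of atoms is *conflicting* if $f(x)>f(y)$. For any two vectors put
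$$D(x,y)=\{a\in C: x_a\not\preceq_a y_a\}.$$
When all the relations are symmetric, the order of the labels is immaterial.

**Definition 2 (reducts and core).** A set $B\subseteq C$ is *sufficient* on $T\subseteq S$ if it meets $D(x,y)$ for every conflicting pair in $T$. The minimal sufficient sets form the reduct family $\mathcal R(T)$. Their intersection is $\mathrm{CORE}(T)$.

**Assumption 2 (realisability).** $C$ is sufficient on $S$.

For nominal attributes this is automatic, since the label is a function of the atom. Note that $a\in\mathrm{CORE}(T)$ exactly when $C\setminus\{a\}$ is not sufficient on $T$.

**Definition 3 (witness graphs).** For a nonempty $e\subseteq C$, the graph $G_e$ has vertex set $S$, and its *arcs* are the conflicting pairs with $D(x,y)\subseteq e$. A *cover* of a graph is a vertex set that meets every arc. The *density* of a graph $G$ under vertex weights $w$ is
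$$\kappa_w(G)=2\sum_{(x,y)\text{ arc of }G}w(x)w(y).$$

We write $\kappa(G)$ when $w=P$. This is the probability that two independent observations are adjacent. The set $C\setminus e$ is sufficient on $S\setminus U$ exactly when $U$ covers $G_e$. For a minimal discernibility set $e$, the graph $G_e$ is the witness graph of [1].

### 2.3 Combinatorial tools

We use three standard results.

*Motzkin–Straus* [18]. Let $\sim$ be a reflexive symmetric relation on a finite set in which at most $\rho$ elements are pairwise unrelated. Then all nonnegative weights $\pi_i$ satisfy $(\sum_i\pi_i)^2\le\rho\sum_{i\sim j}\pi_i\pi_j$, where the last sum is over ordered pairs.

*Behrend* [19]. There is an absolute constant $c_0$ such that, for every odd prime $m$, some $\mathcal A\subseteq\mathbb Z_m$ has $|\mathcal A|\ge m\exp(-c_0\sqrt{\log m})$ and contains no solution of $t+t'=2t''$ other than $t=t'=t''$.

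*Stirling's estimate.* Fix a positive probability vector $\pi$ with entropy $H(\pi)$. If nonnegative integers $n_i=m\pi_i+O(1)$ have sum $m$, then the logarithm of their multinomial coefficient is $mH(\pi)+O(\log(m+2))$.

## 3. Recovery up to a deletion

### 3.1 Targets and sample complexity

**Definition 4 ($\varepsilon$-correct answers).** An antichain $\mathcal F$ of subsets of $C$ is an *$\varepsilon$-correct family* if

1. every member of $\mathcal R(S)$ contains a member of $\mathcal F$, and
2. for some $U\subseteq S$ with $P(U)\le\varepsilon$, every member of $\mathcal F$ is sufficient on $S\setminus U$.

A set $F\subseteq C$ is an *$\varepsilon$-correct core* if $\mathrm{CORE}(S\setminus U)\subseteq F\subseteq\mathrm{CORE}(S)$ for some $U$ with $P(U)\le\varepsilon$.

In particular, $\mathcal R(S\setminus U)$ and $\mathrm{CORE}(S\setminus U)$ are $\varepsilon$-correct whenever $P(U)\le\varepsilon$. The deletion radius of a target [1] is the least mass whose deletion changes it. For $\varepsilon$ below this radius, only the exact target is $\varepsilon$-correct.

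**Definition 5 (sample complexity).** The number $n_{\rm family}(\varepsilon,\delta)$ is the least $n$ for which some estimator, given $n$ independent labelled observations, returns an $\varepsilon$-correct family with probability at least $1-\delta$ for every realisable population. The estimator may be randomised. The number $n_{\rm core}(\varepsilon,\delta)$ is defined in the same way.

Let $O_n$ be the set of observed atoms. The *plug-in estimators* are $\mathcal R(O_n)$ and $\mathrm{CORE}(O_n)$.

### 3.2 The exponents

For $j\ge2$ define
$$\gamma(j)^2=\min_{s>0}(1+s)(j-2+s+1/s)=\min_{s>0}\big[(j-1)(1+s)+s^2+1/s\big].\tag{1}$$
The minimiser $s_j$ is the root in $(0,1)$ of $2s^3+(j-1)s^2=1$. Put
$$\Gamma=\prod_{a}\gamma(q_a),\qquad \Lambda=\max\{2^p,\Gamma\},\qquad Q=\prod_a q_a .$$
Since $(j-1)s+1/s\ge2\sqrt{j-1}$, we have $\gamma(j)^2>j+1$. In particular $\gamma(j)>2$ for $j\ge3$. Taking $s=2/3$ shows that $\gamma(2)<2$.

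**Table 1.** Bases of the exponential sample sizes for $q$-valued nominal attributes (Theorems 13 and 16). The last column is the elementary upper bound from Section 1.

| $q$ | core | family | family, uniform populations | $\min\{q,1+\sqrt q\}$ |
|---|---|---|---|---|
| 2 | 1.414 | 2 | 1.890 | 2 |
| 3 | 1.732 | 2.285 | 2.285 | 2.732 |
| 4 | 2 | 2.598 | 2.598 | 3 |
| 5 | 2.236 | 2.868 | 2.868 | 3.236 |
| 10 | 3.162 | 3.887 | 3.887 | 4.162 |

## 4. Simultaneous witness covers and the plug-in estimators

We first bound the cover mass of a graph by its density and the rank of a matrix. We then show that suitable unions of witness graphs have low rank, and apply this to the graphs that a sample misses.

### 4.1 Covers from rank

Two arcs $(x,y)$ and $(x',y')$ *touch* if $(x,y')$ or $(x',y)$ is an arc. Every arc touches itself.

**Lemma 2 (rank bounds covers).** *Let $T\subseteq S$, and let $A$ be a $T\times T$ matrix of rank at most $\rho$ over any field. Let the arcs of $G$ be the conflicting pairs in $T$ with $A(x,y)\neq0$.*

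*(a) At most $\rho$ arcs are pairwise non-touching.*

*(b) For any positive weights $w$, the graph $G$ has a cover of weight at most $2\sqrt{\rho\,\kappa_w(G)}$ that contains no isolated vertex.*

*Proof.* (a) Order pairwise non-touching arcs $(x_i,y_i)$ so that $f(x_1)\ge f(x_2)\ge\cdots$. For $i<j$ we have $f(x_i)\ge f(x_j)>f(y_j)$, so $(x_i,y_j)$ is conflicting. It is not an arc, hence $A(x_i,y_j)=0$. The matrix $(A(x_i,y_j))_{i,j}$ is therefore triangular with nonzero diagonal, and its order is at most $\rho$.

(b) List all arcs as $(x_i,y_i)$. Choose weights $\pi_i\ge0$ of maximum total $t$, subject to the arcs at each vertex $x$ having total weight at most $w(x)$. By maximality, every arc has an endpoint whose constraint is tight. The tight vertices thus form a cover of weight at most $2t$, and none is isolated. By (a) and the Motzkin–Straus inequality,
$$t^2\le\rho\sum_{i,j\text{ touch}}\pi_i\pi_j\le2\rho\sum_{i,j:\ (x_i,y_j)\text{ arc}}\pi_i\pi_j\le2\rho\sum_{(x,y)\text{ arc}}w(x)w(y)=\rho\,\kappa_w(G).\qquad∎$$

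### 4.2 The rank of a union of witness graphs

Let $\mathcal Z=\prod_a[q_a]$. The next notion is used in both the upper and the lower bound.

**Definition 6 (flip triple).** For $z,z'\in\mathcal Z$ and $e\subseteq C$, the triple $(z,z',e)$ is a *flip triple* if $z_a=z'_a$ for $a\notin e$, and $(z_a,z'_a)=(q_a,1)$ for $a\in e$.

Put $\lambda_a=\log_2(1/s_{q_a})>0$ and
$$\lambda(e)=\sum_{a\in e}\lambda_a,\qquad \sigma(z)=\sum_a\lambda_a\big(\mathbf 1\{z_a=q_a\}-\mathbf 1\{z_a=1\}\big).$$
For integers $k\ge0$ let
$$\mathcal L_k=\{e\ne\emptyset:k\le\lambda(e)<k+1\},\qquad N_k=|\{z\in\mathcal Z:\sigma(z)\ge k\}|.$$

**Lemma 3 (low-rank representation).** *For every family $\mathcal E$ of nonempty subsets of $C$, there is a real $S\times S$ matrix $A$ such that $A(x,y)\ne0$ exactly when $D(x,y)\subseteq e$ for some $e\in\mathcal E$. Its rank is at most $Q$, and at most $2N_k$ if $\mathcal E\subseteq\mathcal L_k$.*

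*Proof.* Factor $M_a(u,v)=\sum_{i=1}^{q_a}\ell_{a,i}(u)\,r_{a,i}(v)$. By reflexivity, no row vector $\ell_a(u)$ and no column vector $r_a(v)$ is zero. Multiply the former by a generic invertible matrix and the latter by its inverse. This preserves $M_a$ and makes every coordinate of every one of these vectors nonzero. Define
$$T_e(x,y)=\prod_{a\notin e}M_a(x_a,y_a)\prod_{a\in e}\ell_{a,q_a}(x_a)\,r_{a,1}(y_a).$$
Then $T_e(x,y)\ne0$ exactly when $D(x,y)\subseteq e$. For generic real coefficients $g_e$, the matrix $A=\sum_{e\in\mathcal E}g_eT_e$ has the required zero pattern.

Write $\ell_z(x)=\prod_a\ell_{a,z_a}(x_a)$, and define $r_{z'}(y)$ likewise. Expanding the products gives
$$A(x,y)=\sum_{\substack{(z,z',e)\text{ flip triple}\\ e\in\mathcal E}}g_e\,\ell_z(x)\,r_{z'}(y).$$
Grouping the terms by $z$ shows that the rank is at most $Q$.

If $\mathcal E\subseteq\mathcal L_k$, each term has $\sigma(z)-\sigma(z')=2\lambda(e)\ge2k$. Hence $\sigma(z)\ge k$ or $\sigma(z')\le-k$. Group the terms of the first kind by $z$ and the others by $z'$. Exchanging the symbols $1$ and $q_a$ shows that exactly $N_k$ words have $\sigma\le-k$. So $A$ is a sum of at most $2N_k$ matrices of rank at most one. ∎

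**Lemma 4 (sum over layers).** $\sum_{k\ge0}\sqrt{N_k|\mathcal L_k|}\le2\Gamma$.

*Proof.* We have
$$\sum_kN_k2^k\le2\sum_z2^{\sigma(z)}=2\prod_a(q_a-2+s_{q_a}+1/s_{q_a})$$
and
$$\sum_k|\mathcal L_k|2^{-k}\le2\sum_{e\subseteq C}2^{-\lambda(e)}=2\prod_a(1+s_{q_a}).$$
Apply the Cauchy–Schwarz inequality and Eq. (1). ∎

**Theorem 5 (removal inequality).** *Under Assumptions 1 and 2, suppose that $\kappa(G_e)\le\kappa$ for all $e\in\mathcal E$. Then one set of mass at most $6\Gamma\sqrt\kappa$ covers all the graphs $G_e$, $e\in\mathcal E$.*

*Proof.* The union of the $G_e$ with $e\in\mathcal E\cap\mathcal L_k$ has density at most $|\mathcal L_k|\kappa$. By Lemmas 2 and 3 it has a cover of mass at most $2\sqrt{2N_k|\mathcal L_k|\kappa}$. By Lemma 4 these masses sum to at most $4\sqrt2\,\Gamma\sqrt\kappa$. ∎

### 4.3 Plug-in guarantees

A sample can miss a graph of density well above $1/n^2$, for example a star with a rare centre. We therefore delete the neighbours of the sample first. The next lemma is a leave-out argument of the usual kind.

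**Lemma 6 (missed graphs).** *Let $G$ be a loopless graph on $S$. Let $I$ be the event that $O_n$ spans no arc, and let $W$ be the set of atoms adjacent to $O_n$. Then*
$$\mathbb E[\mathbf 1_I\,P(W)]\le\frac2{n+1},\qquad \mathbb E[\mathbf 1_I\,\kappa(G-W)]\le\frac2{(n+1)^2}.$$

*Proof.* Among $n+1$ draws, call a draw critical if some pair of draws is adjacent and every adjacent pair contains it. At most two draws are critical. The first expectation is the probability that the last draw is critical, which is at most $2/(n+1)$ by exchangeability.

The second expectation is the probability that, among $n+2$ draws, the last two form the only adjacent pair. By exchangeability this is at most $1/\binom{n+2}2$. ∎

**Theorem 7 (the sample describes a subpopulation).** *Under Assumptions 1 and 2, for every $n\ge1$ there are random sets $U,U'\subseteq S\setminus O_n$ such that*
$$\mathcal R(O_n)=\mathcal R(S\setminus U),\qquad \mathbb E\,P(U)\le\frac{2\cdot2^p+8\Gamma}{n+1},$$
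$$\mathrm{CORE}(O_n)=\mathrm{CORE}(S\setminus U'),\qquad \mathbb E\,P(U')\le\frac{5\sqrt{pQ}}{n+1}.$$

*Proof.* *Step 1 (neighbours).* Let $\mathcal E_n$ be the family of nonempty $e$ for which $O_n$ spans no arc of $G_e$. Let $W_e$ be the set of neighbours of $O_n$ in $G_e$, and put $W=\bigcup_{e\in\mathcal E_n}W_e$. Then $W\cap O_n=\emptyset$. Lemma 6 gives $\mathbb E\,P(W)\le2\cdot2^p/(n+1)$.

*Step 2 (remaining arcs).* Let $G^{(k)}$ be the union of the graphs $G_e-W$ over $e\in\mathcal E_n\cap\mathcal L_k$. Observed atoms are isolated in $G^{(k)}$, and by Lemma 6
$$\mathbb E\,\kappa(G^{(k)})\le\sum_{e\in\mathcal L_k}\mathbb E\big[\mathbf 1\{e\in\mathcal E_n\}\,\kappa(G_e-W_e)\big]\le\frac{2|\mathcal L_k|}{(n+1)^2}.$$
Lemmas 2 and 3 give a cover $U_k$ of $G^{(k)}$, disjoint from $O_n$, with $P(U_k)\le2\sqrt{2N_k\,\kappa(G^{(k)})}$. Jensen's inequality and Lemma 4 yield
$$\sum_k\mathbb E\,P(U_k)\le\frac4{n+1}\sum_k\sqrt{N_k|\mathcal L_k|}\le\frac{8\Gamma}{n+1}.$$

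*Step 3 (structures).* The set $U=W\cup\bigcup_kU_k$ covers $G_e$ for every $e\in\mathcal E_n$. So every set sufficient on $O_n$ is sufficient on $S\setminus U$. The converse holds because $O_n\subseteq S\setminus U$.

*Step 4 (core).* Repeat the argument with singletons $e$ only, treating them as one layer of rank at most $Q$. The expected deleted mass is at most $(2p+2\sqrt{2pQ})/(n+1)$. Since $p\le Q$, this is at most $5\sqrt{pQ}/(n+1)$. ∎

**Corollary 8 (sufficient sample sizes).** *For $0<\varepsilon,\delta<1$, the plug-in estimators give*
$$n_{\rm family}(\varepsilon,\delta)\le\frac{20\Lambda}\varepsilon\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad n_{\rm core}(\varepsilon,\delta)\le\frac{10\sqrt{pQ}}\varepsilon\Big\lceil\log_2\frac1\delta\Big\rceil .$$

*Proof.* By Theorem 7 and Markov's inequality, a batch of $\lfloor20\Lambda/\varepsilon\rfloor$ draws gives an $\varepsilon$-correct family with probability at least $1/2$. A set sufficient on a sample is sufficient on each of its subsamples, so further observations preserve $\varepsilon$-correctness. With $\lceil\log_2(1/\delta)\rceil$ independent batches, the plug-in therefore fails with probability at most $\delta$. The proof for the core is the same. ∎

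## 5. Lower bounds and the main theorem

### 5.1 Reduction to hidden bits

The following lemma is a form of Assouad's method [21].

**Lemma 9 (hidden bits).** *Let $e_1,\dots,e_M\subseteq C$. Let a random realisable population be built from independent fair bits $\theta_1,\dots,\theta_M$ and possibly further randomness. Suppose that*

*(a) $C\setminus e_i$ is sufficient on $S$ whenever $\theta_i=0$;*

*(b) whenever $P(U)\le\varepsilon$, at most $M/8$ indices $i$ have $\theta_i=1$ and $C\setminus e_i$ sufficient on $S\setminus U$;*

*(c) for each $i$, every guess of $\theta_i$ from $n$ observations errs with probability at least $7/16$.*

*Then no estimator using $n$ observations returns an $\varepsilon$-correct family with probability at least $3/4$ on each of these populations. If the $e_i$ are singletons, the same holds for the core.*

*Proof.* Given an answer $\mathcal F$, guess $\theta_i=0$ exactly when $C\setminus e_i$ contains a member of $\mathcal F$. If $\mathcal F$ is $\varepsilon$-correct, then (a) and (b) allow at most $M/8$ wrong guesses. Success probability $3/4$ would bound the expected number of errors by $M/8+M/4<7M/16$, contrary to (c). For a core answer $F$, guess $\theta_i=1$ exactly when $e_i\subseteq F$, and argue in the same way. ∎

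**Definition 7 (witness system).** An *$(M,K)$-system* consists of sets $e_1,\dots,e_M\subseteq C$ and vectors $x_{ij},y_{ij}\in\prod_aV_a$, for $i\in[M]$ and $j\in[K]$, such that $D(x_{ij},y_{i'j'})$ is never empty and
$$D(x_{ij},y_{i'j'})\subseteq e_l\iff i=i'=l\ \text{ and }\ j=j'.$$

These conditions force the $2MK$ vectors to be distinct.

**Proposition 10 (witness systems are hard).** *Suppose that an $(M,K)$-system with $K\ge3$ exists, and let $\varepsilon\le1/16$. Then*
$$n_{\rm family}(\varepsilon,1/4)>\frac{M\sqrt K}{64\varepsilon}.$$
*If the $e_i$ are singletons, the same bound holds for the core. The hard populations have two labels, and for $\varepsilon=1/16$ they are uniform on their support.*

*Proof.* Put $J=\lfloor(K-1)/2\rfloor\ge K/4$ and $w=16\varepsilon$. Give every $x_{ij}$ label $1$ and every $y_{ij}$ label $0$. For each $i$, split the first $2J$ pairs $(x_{ij},y_{ij})$ into $J$ blocks of two pairs.

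In each block, select one of the two $x$-vectors by an independent fair coin. If $\theta_i=1$, also select the $y$-vector paired with it. If $\theta_i=0$, select the other $y$-vector of the block. Each selected vector gets mass $w/(2MJ)$. The remaining mass $1-w$ goes to $x_{1K}$, whose partner is never selected. The population is realisable.

The graph $G_{e_i}$ has no arc if $\theta_i=0$, which gives (a). If $\theta_i=1$, it consists of $J$ disjoint arcs, and covering it costs $w/(2M)=8\varepsilon/M$. Arcs for different $i$ share no atom, which gives (b).

The blocks into which the observations fall are independent of all bits and coins. If $n\le M\sqrt J/(2w)$, then some block of index $i$ receives two observations with probability at most
$$J\cdot\frac{n^2}2\Big(\frac w{MJ}\Big)^2\le\frac18.$$
Otherwise, for either value of $\theta_i$, the observations in those blocks are independent and uniform on the four vectors of their block. The other observations do not depend on $\theta_i$. Every guess therefore errs with probability at least $\frac78\cdot\frac12$, which is (c). Finally, $M\sqrt J/(2w)\ge M\sqrt K/(64\varepsilon)$. ∎

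### 5.2 Two direct constructions

For $z\in\mathcal Z$ put $u(z)=(u_{a,z_a})_{a\in C}$ and $v(z)=(v_{a,z_a})_{a\in C}$. By Definition 1,
$$z_a=z'_a\ \Longrightarrow\ a\notin D(u(z),v(z'))\ \Longrightarrow\ z_a\le z'_a.\tag{2}$$

**Proposition 11 (the core and the term $2^p$).** *For $\varepsilon\le1/16$ and $p$ large in terms of $q$,*
$$n_{\rm core}(\varepsilon,1/4)>\frac{\sqrt{Q/p}}{64q\,\varepsilon},\qquad n_{\rm family}(\varepsilon,1/4)>\frac1{64\varepsilon}\Big\lfloor\frac12\binom p{\lfloor p/2\rfloor}\Big\rfloor .$$

*Proof.* *Core.* Fix an attribute $b$. Among the words with $z_b=q_b$, some $K\ge Q/(pq^2)$ have the same coordinate sum. Pair each such $u(z)$ with $v(z')$, where $z'$ is $z$ with coordinate $b$ set to $1$. By (2), every set $D(u(z),v(\tilde z'))$ contains $b$. If it equals $\{b\}$, then $z\le\tilde z$ coordinatewise, and equality of the sums forces $z=\tilde z$. The converse also follows from (2). This is a $(1,K)$-system with $e_1=\{b\}$, and Proposition 10 applies.

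*Family.* Let $M$ be the integer part in the statement. Take distinct sets $e_1,e_1',\dots,e_M,e_M'$ of size $\lfloor p/2\rfloor$. Let $y=v(1,\dots,1)$ have label $0$ and mass $1-8\varepsilon$. Let $x_e=u(z)$ have label $1$, where $z_a=q_a$ on $e$ and $z_a=1$ elsewhere. Then $D(x_e,y)=e$.

Put mass $8\varepsilon/M$ on $x_{e_i}$ if $\theta_i=1$, and on $x_{e_i'}$ otherwise. Condition (a) of Lemma 9 holds, and so does (b), because $y$ is too heavy to delete. For $n\le M/(64\varepsilon)$, the atom of index $i$ is seen with probability at most $1/8$. This gives (c). ∎

### 5.3 Witness systems from progression-free sets

Let $C_j=\{a:q_a=j\}$ and $p_j=|C_j|$. A *type* assigns to each $j$ nonnegative integers $n_{j1},\dots,n_{jj}$ with sum $p_j$, subject to
$$k_j:=n_{jj}-n_{j1}\ge0,\qquad k:=\sum_jk_j\ge1.$$
A type determines three sets:

- $\mathcal X$, the words of $\mathcal Z$ in which symbol $i$ occurs $n_{ji}$ times on $C_j$, for all $i$ and $j$;
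- $\mathcal Y$, defined likewise with the counts of the symbols $1$ and $j$ exchanged on each $C_j$;
- $\mathcal E$, the sets $e$ with $|e\cap C_j|=k_j$ for all $j$.

Write $N=|\mathcal X|=|\mathcal Y|$ and $L=|\mathcal E|$.

**Proposition 12 (construction).** *There is $c_1=c_1(q)>0$ such that, with $\eta=\exp(-c_1\sqrt p)$, every type with $N\ge2L$ yields an $(M,K)$-system with $M\ge\eta L$ and $K\ge\eta N/L$.*

*Proof.* *Step 1 (witnesses are flip triples).* Let $z\in\mathcal X$, $z'\in\mathcal Y$ and $D=D(u(z),v(z'))$. The symbol counts give
$$\sum_a\frac{z_a-z'_a}{q_a-1}=k.$$
Every term is at most $1$, and by (2) the terms with $a\notin D$ are at most $0$. Hence $|D|\ge k\ge1$. If $D\subseteq e\in\mathcal E$, then $|e|=k$ forces $D=e$ and equality in every term. Together with (2), this shows that, for $e\in\mathcal E$,
$$D(u(z),v(z'))\subseteq e\iff(z,z',e)\text{ is a flip triple}.\tag{3}$$
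Below, a triple means a flip triple in $\mathcal X\times\mathcal Y\times\mathcal E$. Each $z$ and each $z'$ lies in $d=\prod_j\binom{n_{jj}}{k_j}\le2^p$ triples. By symmetry, each $e$ lies in $Nd/L$ triples.

*Step 2 (hashing).* Choose a prime $m$ with $8qd<m\le16qd$, and let $\mathcal A\subseteq\mathbb Z_m$ be Behrend's set. Draw $b,b'\in\mathbb Z_m$ and $\xi\in\mathbb Z_m^C$ independently and uniformly. Define
$$h(z)=b+\langle\xi,z\rangle,\quad h'(z')=b'-\langle\xi,z'\rangle,\quad h''(e)=\tfrac12\Big(b+b'+\sum_{a\in e}(q_a-1)\xi_a\Big).$$
Every triple satisfies $h(z)+h'(z')=2h''(e)$. Call a triple *kept* if all three values lie in $\mathcal A$. By the choice of $\mathcal A$, this is equivalent to $h(z)=h'(z')\in\mathcal A$. For every value of $\xi$ this event has probability $|\mathcal A|/m^2$, so it is independent of $\xi$.

Condition on $(z,z',e)$ being kept, and let $(\tilde z,\tilde z',\tilde e)$ be another triple that shares a component with it. If the second triple is also kept, all six hash values agree. In that case
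$$\langle\xi,z-\tilde z\rangle=\langle\xi,z'-\tilde z'\rangle=0.$$
The two words determine the triple, and $m>q$, so at least one of these equations is nontrivial. The second triple is therefore kept with conditional probability at most $1/m$.

*Step 3 (pruning).* Call a kept triple *good* if no other kept triple shares its $z$ or its $z'$, and fewer than $N/(2L)$ other kept triples share its $e$. Given that a triple is kept, the first condition fails with probability at most $2d/m\le1/4$. The expected number of other kept triples sharing $e$ is at most $Nd/(Lm)\le N/(8L)$. So the second condition fails with probability at most $1/4$.

Hence, for some choice of the hash functions, the number of good triples is at least
$$\frac{Nd\,|\mathcal A|}{2m^2}\ge\frac{N|\mathcal A|}{32qm}\ge2\eta N.$$
The last inequality holds for a suitable $c_1$ because $\log m=O(p)$.

Each $e$ lies in at most $1+N/(2L)\le N/L$ good triples. The sets that lie in fewer than $\eta N/L$ good triples account for at most $\eta N$ of them. So at least $\eta L$ sets each lie in at least $K=\lceil\eta N/L\rceil$ good triples. Retain these sets, with $K$ good triples for each.

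*Step 4 (verification).* Take $z$, $z'$ and $e$ from three retained triples, not necessarily the same, and suppose that $D(u(z),v(z'))\subseteq e$. By (3), $(z,z',e)$ is a triple. Its hash values lie in $\mathcal A$, so it is kept. By goodness it equals both the retained triple containing $z$ and the one containing $z'$. The vectors $u(z)$ and $v(z')$ of the retained triples therefore form the required system. ∎

### 5.4 Main theorem

**Theorem 13 (distribution-free sample complexity).** *Under Assumptions 1 and 2, there are constants $c$ and $p_0$, depending only on $q$, such that for $p\ge p_0$, $0<\varepsilon\le1/16$ and $0<\delta\le1/4$,*
$$\exp(-c\sqrt p)\,\frac\Lambda\varepsilon\ \le\ n_{\rm family}(\varepsilon,\delta)\ \le\ \frac{20\Lambda}\varepsilon\Big\lceil\log_2\frac1\delta\Big\rceil,$$
$$\frac{\sqrt{Q/p}}{64q\,\varepsilon}\ \le\ n_{\rm core}(\varepsilon,\delta)\ \le\ \frac{10\sqrt{pQ}}\varepsilon\Big\lceil\log_2\frac1\delta\Big\rceil.$$
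*Here $\Lambda=\max\{2^p,\prod_a\gamma(q_a)\}$ and $Q=\prod_aq_a$. Consequently, for fixed $\delta$ and uniformly in $\varepsilon$,*
$$n_{\rm family}/n_{\rm core}\ge(1+1/q)^{p/2}\exp(-O(\sqrt p)).$$

*Proof.* Corollary 8 gives the upper bounds, and Proposition 11 gives the lower bound for the core. Let $\eta$ be as in Proposition 12. If $\Gamma\le2^p/\eta$, Proposition 11 also gives the lower bound for the family. Assume therefore that $\Gamma>2^p/\eta$.

For each $j$, write $s=s_j$ and $Z=j-2+s+1/s$. Consider the probability vector $\pi_j=(s,1,\dots,1,1/s)/Z$ on $[j]$. Stationarity in Eq. (1) says that
$$\tau_j:=\frac{1/s-s}Z=\frac s{1+s}.$$
The two expressions for $\tau_j$ give
$$H(\pi_j)=\log Z+\tau_j\log s,\qquad H(\tau_j,1-\tau_j)=\log(1+s)-\tau_j\log s.$$
These entropies sum to $2\log\gamma(j)$.

Choose a type with $n_{ji}=p_j\pi_j(i)+O(1)$. Then $k_j=p_j\tau_j+O(1)$, so the requirement $k\ge1$ is met for large $p$. Stirling's estimate gives $NL\ge\Gamma^2p^{-O(1)}$. Since $L\le2^p$,
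$$N/L\ge NL/4^p\ge\eta^{-2}p^{-O(1)}.$$
For large $p$, Proposition 12 therefore yields a system with $K\ge3$ and
$$M\sqrt K\ge\eta^{3/2}\sqrt{NL}\ge\Gamma\exp(-O(\sqrt p)).\tag{4}$$
Proposition 10 completes the lower bound. The bound on the ratio follows from $\gamma(j)^2>j+1$. ∎

*Sharpness of the removal inequality.* If every $q_a\ge3$, then $\Gamma>2^p/\eta$ for large $p$, so the system in (4) exists. Put equal mass on all its $2MK$ vectors, labelled as in Proposition 10. Then $\kappa(G_{e_i})=1/(2M^2K)$ for every $i$, while a common cover has mass at least $1/2$. In this case the factor $\Gamma$ in Theorem 5 is optimal up to $\exp(O(\sqrt p))$.

## 6. Uniform populations

A table with distinct rows, sampled uniformly, is a population that is uniform on its support. Write $n^{\rm unif}_{\rm family}$ for the sample complexity on such populations. The lower bound of order $2^p/\sqrt p$ in Proposition 11 used a heavy atom, so it does not apply to them. In this section all attributes are nominal with $q$ values. Put
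$$\beta_2=3/2^{2/3},\qquad \beta_q=\gamma(q)\quad(q\ge3).$$

### 6.1 A removal inequality for binary differences

Let $S\subseteq\mathbb F_2^p$ and write $\beta=\beta_2$. For $d\in\mathbb F_2^p$, let $H_d$ be the graph whose arcs are the conflicting pairs with $x+y=d$. These arcs are disjoint, and $|H_d|$ denotes their number. Put $H_E=\bigcup_{d\in E}H_d$.

Let $b(t)=\sum_{0\le i\le t}\binom pi$ and $b_*=b(p/3)$. Since $b(t)2^{-t}\le(3/2)^p$,
$$b(t)\le\beta^p\,2^{t-p/3}.\tag{5}$$

The next lemma is the polynomial argument of [11, 12].

**Lemma 14 (low-rank subsets).** *For $E\subseteq\mathbb F_2^p$ and an integer $0\le j\le p$, there is $E'\subseteq E$ with $|E\setminus E'|\le b(j-1)$ such that the matrix $\mathbf 1\{x+y\in E'\}$ has rank at most $2b((p-j)/2)$ over $\mathbb F_2$.*

*Proof.* The multilinear polynomials of degree at most $p-j$ have codimension $b(j-1)$ among all functions on $\mathbb F_2^p$. Those vanishing outside $E$ thus form a space of dimension at least $|E|-b(j-1)$. A space of functions of dimension $t$ projects onto some $t$ coordinates, so it contains a function with at least $t$ nonzero values. Let $g$ be such a polynomial and $E'$ its support. Every monomial of $g(x+y)$ has degree at most $(p-j)/2$ in $x$ or in $y$. Grouping the monomials accordingly gives the rank bound. ∎

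**Proposition 15 (binary removal).** *If $K\ge1$ and $|H_d|\le K$ for all $d\in E$, then $H_E$ has a cover with at most $1400\,\beta^p\sqrt K$ atoms.*

*Proof.* *Step 1 (few differences).* Suppose that $|E|\le b_*$. For $j=\lfloor p/3\rfloor,\dots,0$ in turn, apply Lemma 14 to what remains of $E$ and remove the resulting set $E'$. At most $b(j)$ differences remain before stage $j$, and none remains at the end. By Lemma 2 with unit weights and by (5), the graph $H_{E'}$ of stage $j$ has a cover of size at most
$$4\sqrt{K\,b(j)\,b((p-j)/2)}\le4\beta^p\sqrt K\;2^{(j-p/3)/4}.$$
Summing over $j$ gives a cover of $H_E$ of size at most $26\beta^p\sqrt K$.

*Step 2 (matchings with few repetitions).* Now let $E$ have any size, and put $r=\lceil\sqrt K\rceil$. Suppose that $t$ disjoint arcs $(x_i,y_i)$ of $H_E$, with differences $d_i$, use each difference at most $r$ times. We claim that $t\le24rb_*$.

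Select each arc independently with probability $\omega=1/(4r)$. We count two kinds of obstruction among the selected arcs.

- Two arcs with the same difference. The expected number of these is at most $tr\omega^2/2=\omega t/8$.
- Indices $i\ne j$ and $l$ with $(x_i,y_j)\in H_{d_l}$. Disjointness of the arcs forces $l\notin\{i,j\}$, and each $l$ admits at most $K$ pairs $(i,j)$. The expected number is at most $tK\omega^3\le\omega t/16$.

Remove one arc from each obstruction. For some outcome, at least $\omega t/2$ arcs remain, and their differences are distinct. Apply Lemma 14 to this set of differences with $j=\lfloor p/3\rfloor+1$. At most $b_*$ of the remaining arcs have their difference outside $E'$. The others are pairwise non-touching in $H_{E'}$, so by Lemma 2(a) there are at most $2b_*$ of them. Hence $\omega t/2\le3b_*$, which proves the claim.

*Step 3 (all matchings).* Take a maximal set of disjoint arcs in $H_E$. Call a difference popular if at least $r$ of these arcs use it. Keep only $r$ arcs for each popular difference and apply Step 2. It shows that there are at most $24b_*$ popular differences, and at most $24rb_*\le48\beta^p\sqrt K$ arcs with other differences.

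Split the popular differences into $24$ groups of size at most $b_*$. By Step 1, at most $24\cdot26\,\beta^p\sqrt K$ disjoint arcs have popular differences. The maximal set thus has at most $672\beta^p\sqrt K$ arcs, and their endpoints cover $H_E$. ∎

### 6.2 Sample complexity

**Theorem 16 (uniform populations).** *Fix $q\ge2$. For $p$ nominal $q$-valued attributes, $p$ large, $0<\varepsilon\le1/16$ and $0<\delta\le1/4$,*
$$\beta_q^{\,p}\exp(-O(\sqrt p))\ \le\ n^{\rm unif}_{\rm family}(\varepsilon,\delta)\ \le\ O\big(p\,\beta_q^{\,p}\,\varepsilon^{-1}\log(1/\delta)\big).$$
*The plug-in estimator attains the upper bound.*

*Proof.* For the lower bound it suffices to take $\varepsilon=1/16$, where the populations of Proposition 10 are uniform. For $q\ge3$, both bounds then follow from Corollary 8 and Eq. (4). Let $q=2$.

*Lower bound.* Take the type with $n_{21}=\lfloor p/3\rfloor+\ell$, where $\ell=\lceil4c_1\sqrt p\rceil$. Then $k=p-2n_{21}$, $N=\binom p{n_{21}}$ and $L=\binom pk$. Both $n_{21}$ and $k$ equal $p/3+O(\sqrt p)$, and $n_{21}-k\ge\ell$. For large $p$, consecutive binomial coefficients in this range have ratio between $3/2$ and $3$. Hence
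$$\eta N/L\ge\eta(3/2)^\ell\ge3,\qquad N\ge L\ge\beta^p\exp(-O(\sqrt p)).$$
Propositions 12 and 10 give the bound.

*Upper bound.* Put $n_0=\lceil3500\beta^p/\varepsilon\rceil$. We show that $(p+1)n_0$ draws succeed with probability at least $1/2$. Repetition as in Corollary 8 then finishes the proof.

If $|S|\le n_0$, some atom is missed with probability at most $2^p\exp(-p-1)<1/2$. Otherwise put $K=6|S|^2/n_0^2\ge1$, and consider a difference $d$ with $|H_d|>K$. Then $\kappa(H_d)>12/n_0^2$. Because the arcs of $H_d$ are disjoint, every set $W$ satisfies
$$\kappa(H_d)\le\kappa(H_d-W)+2P(W)/|S|.$$
Let $I$ be the event that $n_0$ draws span no arc of $H_d$. Lemma 6 gives
$$\Pr(I)\cdot\frac{12}{n_0^2}\le\frac2{n_0^2}+\frac4{n_0|S|}\le\frac6{n_0^2}.$$
So $\Pr(I)\le1/2$. With $p+1$ independent batches, all such differences are observed with probability at least $1/2$.

On that event, suppose that the sample spans no arc of $G_e$. Then every arc of $G_e$ has an unobserved difference, and so lies in $H_E$ for $E=\{d:|H_d|\le K\}$. By Proposition 15, all these graphs have a common cover of mass at most $1400\sqrt6\,\beta^p/n_0\le\varepsilon$. ∎

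**Corollary 17 (functional dependencies).** *Fix $q\ge2$ and $0<\varepsilon\le1/16$. Consider relations with $p$ columns, at most $q$ values per column, and distinct rows. Let $n$ be the least number of independent uniformly sampled rows with the following property: for every such relation, with probability at least $3/4$, all functional dependencies of the sample hold together after at most an $\varepsilon$ fraction of the relation is deleted. Then $\log n=p\log\beta_q+O(\sqrt p)$.*

*Proof.* For the upper bound, take each column in turn as the decision and all $p$ columns as attributes. Apply Theorem 16 with parameters $\varepsilon/p$ and $1/(4p)$, and unite the $p$ deleted sets. For the lower bound, append the label as a column to the hard uniform populations on $p-1$ attributes. The stated property then makes their plug-in family $\varepsilon$-correct. ∎

## 7. Discussion

### 7.1 Where the exponent comes from

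In the hard populations, $M$ discernibility sets each own $K$ disjoint witness pairs. Each set receives a $1/M$ share of the informative observations and needs about $\sqrt K$ of them to show a pair. The sample size is therefore governed by $M\sqrt K$. Packing more pairs into the attribute space creates unintended witnesses, which make the sets easy to detect. Lemma 3 shows when this becomes unavoidable, and Proposition 12 shows that it can be avoided almost up to that point. For the core there are only $p$ sets to hide.

The mechanism differs from that of [1], where the separation is driven by one atom of vanishing mass. Here the exponential separation persists when all atoms have the same mass.

### 7.2 Certification and stopping

Corollary 8 gives a stopping time that can be computed from the attribute ranges alone. At that time, with probability at least $1-\delta$, all reported reducts hold outside one set of mass at most $\varepsilon$.

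A data-dependent rule cannot improve the worst-case exponent. Suppose that a rule is $\varepsilon$-correct with probability at least $7/8$ and has expected sample size at most $t$ on every population, where $t\ge1$. Truncating it after $8t$ draws gives failure probability at most $1/4$. Hence $t\ge n_{\rm family}(\varepsilon,1/4)/8$. The same argument applies to the core.

### 7.3 Limitations

The results concern the worst case, and a particular population may need far fewer observations. They assume realisability, and they are asymptotic in $p$ apart from the explicit upper bounds of Section 4. They do not address the cost of enumerating reducts.

The common exceptional set is essential to the separation. Suppose that each reduct may have its own exceptional set. Then Step 4 of the proof of Theorem 7, applied to one set $e$ at a time, and a union bound show that $O(\sqrt Q\,(p+\log(1/\delta))/\varepsilon)$ observations suffice.

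For binary uniform populations, Theorem 16 gives $\varepsilon$-correctness. It does not give the stronger equality $\mathcal R(O_n)=\mathcal R(S\setminus U)$ of Theorem 7.

### 7.4 Future work

The factor $\exp(O(\sqrt p))$ comes from Behrend's construction, which causes a similar gap for tri-coloured sum-free sets in [16]. We do not know whether it can be removed. Comparison relations for which the two parts of Definition 1 give different numbers are not covered. Noisy labels also remain open.

## 8. Conclusion

Under deterministic labels and bounded attribute ranges, the worst-case cost of recovering all reducts outside one set of small mass has an explicit exponent. For $p$ attributes of index $q$, its base is $\max\{2,\gamma(q)\}$, against $\sqrt q$ for the core. For binary nominal tables with distinct, equally likely rows, the base is $3/2^{2/3}$. In each case, computing the target directly from the sample attains the best possible exponent.
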